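# Foresight need not lead to Nash equilibrium: counterexamples uniform over discount rates and superlinear adjustment costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discounted mean field game with costly changes of action is the forward-looking counterpart of an evolutionary dynamic. Myopic dynamics can fail to approach the Nash equilibria of the underlying static game. This study constructs games in which no discount rate and no adjustment cost repairs the failure. Costs are assumed to be independent of time and of the population, superlinear in the jump intensity, and zero for a player who waits. Equilibrium paths are deterministic. We give an explicit four-player game, with two actions per player and a unique Nash equilibrium, in which every equilibrium path from a fixed open set of initial states has time-averaged distance at least 1/25 from that equilibrium. The bound holds for all such costs, all discount rates, all horizons, and all finite mixtures of myopic and forward-looking types. For power costs, among others, the expenditure on adjustment stays bounded away from zero as the cost coefficient vanishes. A smooth game with continuous actions exhibits nonconvergence from every non-Nash initial state. For the generalized logit cost with index $0<q\le1$, a fixed discount rate and small noise, this game and its small perturbations have no turnpike from sufficiently synchronized initial states.

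## 1. Introduction

### 1.1 Background

Evolutionary dynamics describe players who revise their actions in view of current utilities. In a mean field game (MFG), players forecast the population correctly and maximize discounted utility net of the cost of revising. The discount rate connects the two descriptions. Yoshioka [1] designed an MFG with an entropic cost of Tsallis type and argued, heuristically and numerically, that its large-discount limit is a generalized logit dynamic. A companion study treats replicator dynamics [2]. Rigorous large-discount results for other MFG models are found in [3–5].

The computations in [1] concern examples in which the MFG exhibits a turnpike, that is, spends most of its time near a stationary state. Remark 1 there raises the relation between the vanishing-noise limit and Nash equilibria. Behind both issues is a basic question. A static game is usually meant to describe a population whose frictions are negligible. If the frictions are modeled explicitly and the players are fully rational, does the population arrive at a Nash equilibrium of that game?

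For myopic players the answer has been known to be negative since Shapley [6]. Hofbauer and Swinkels (see Section 8.6 of [7]) treated general myopic adjustment dynamics, and Hart and Mas-Colell [8] treated uncoupled dynamics. The hypnodisk game of Hofbauer and Sandholm [9] defeats all dynamics that move in a direction of increasing current utility. Topological obstructions for degenerate games are given in [10,11].

These results do not apply to an MFG. Its equilibrium paths need not be unique and need not form a flow. Through their forecasts, players respond to the utilities of everyone else, and they often move against their current utility.

Many of the known results on foresight are in fact positive. In the perfect foresight dynamics of Matsui and Matsuyama [12], patient players can reach a unique maximizer of the potential from every state of a potential game [13], and there are extensions based on monotone methods [14]. Turnpike theorems hold for diffusive MFGs that are monotone or nearly so [15,16]. Höfer [17] recently proved that, in discounted diffusive potential MFGs, every limit point of every equilibrium path is stationary. Oscillating equilibria have also been constructed [18–20], but for particular costs and parameters. They leave open whether another equilibrium path, more patience, or a better adjustment cost would restore convergence.

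### 1.2 Contribution and objective

This study has two objectives:

- ✓ To find a single game in which convergence to Nash equilibrium fails for every equilibrium path, every discount rate, and every superlinear cost under which waiting is free, and
- ✓ To determine the consequences for the MFG of generalized logit type.

For the first objective, **Theorem 1** gives a $2\times2\times2\times2$ game with a unique Nash equilibrium. From a fixed open set of initial states, the time-averaged distance to the equilibrium is at least $1/25$. The costs may be nonsmooth, may differ between players, and may be tailored to the game. Myopic players can be mixed in.

**Corollary 1** shows that the frictionless limit of this game is singular. For example, if switching at rate $\beta$ costs $\varepsilon\beta^2$, the total expenditure per unit time along these paths does not tend to zero with $\varepsilon$. **Theorem 2** gives a smooth game on $[0,1]$ in which convergence fails from every initial state that is not already a Nash equilibrium. We know of no earlier nonconvergence theorem for forward-looking players that is uniform over costs and discount rates.

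For the second objective, fix $0<q\le1$ and a discount rate. **Theorem 3** shows that, for small noise, the MFG of [1] has no turnpike from sufficiently synchronized initial states, both in the game of Theorem 2 and in nearby games. **Corollary 2** shows that, for $q<1$ and zero noise, strictly dominated actions keep a positive share forever in one such nearby game.

Several ingredients come from earlier work. Adding a circulation along a ridge of a potential is the idea of Hofbauer and Swinkels. The game of Theorem 2 adapts the hypnodisk game [9] to the Kuramoto interaction [21], and the use of a slightly inferior twin action follows [9]. Monotonicity of a Hamiltonian along equilibrium paths of potential games was used by Hofbauer and Sorger [13] and, for diffusions, by Höfer [17].

Two further ingredients give the uniformity. One is a bound on the option value of adjustment that does not involve the cost. The other is a fourth player who destroys the equilibria on the ridge but can remove only a bounded amount of energy, whatever that player's cost and forecast may be.

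**Section 2** sets up the model. **Section 3** states the results that hold for general costs, and **Section 4** specializes to generalized logit costs. **Section 5** discusses limitations. All proofs are in the **Appendix**.

## 2. Mean field game with adjustment costs

### 2.1 Preliminaries

There are finitely many types $i\in\Xi$ of players. Type $i$ has mass $m_i>0$, a compact metric action space $\Omega_i$, and an action distribution $\mu_i$, normalized to be a probability measure. Write $\mu=(\mu_i)_{i\in\Xi}$. The utility $U_i(x,\mu)$ is jointly continuous, with measures carrying the topology of weak convergence.

Set $\langle\nu,f\rangle=\int f\,\mathrm d\nu$ and $\operatorname{osc}f=\max f-\min f$. The total variation norm is $\|\nu\|=\sup_{|f|\le1}\langle\nu,f\rangle$. Since $C(\Omega_i)$ is separable, a path of measures that is locally Lipschitz in this norm has a weak derivative $\dot\mu_i$ at almost every time.

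The *Nash gap* is

$$G(\mu)=\sum_{i\in\Xi}m_i\Big(\max_xU_i(x,\mu)-\langle\mu_i,U_i(\cdot,\mu)\rangle\Big).\tag{1}$$

A *Nash equilibrium* is a state with $G(\mu)=0$. This term always refers to the static game, and solutions of the MFG are called *equilibrium paths*.

For a horizon $T\in(0,\infty]$, set $\operatorname{Av}(h)=T^{-1}\int_0^Th\,\mathrm dt$ if $T<\infty$, and $\operatorname{Av}(h)=\liminf_{\tau\to\infty}\tau^{-1}\int_0^\tau h\,\mathrm dt$ if $T=\infty$.

### 2.2 Cost and Hamiltonian

A forward-looking player at action $x$ chooses a finite nonnegative measure $a$ on $\Omega_i$. The player jumps into $\mathrm dy$ at rate $a(\mathrm dy)$ and pays $c_i(x,a)\in[0,\infty]$ per unit time. With discount rate $\delta_i>0$, the objective at time $t$ is

$$\mathbb E\int_t^Te^{-\delta_i(\tau-t)}\big\{U_i(X_\tau,\mu(\tau))-c_i(X_\tau,a_\tau)\big\}\,\mathrm d\tau.\tag{2}$$

The Hamiltonian is

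$$H_i(x,f)=\sup_a\Big\{\int_{\Omega_i}\big(f(y)-f(x)\big)\,a(\mathrm dy)-c_i(x,a)\Big\},\qquad f\in C(\Omega_i).\tag{3}$$

The following assumption is in force throughout.

***Assumption 1 (superlinear cost)*** *For each $x$, $\inf_ac_i(x,a)=0$. As $a(\Omega_i)\to\infty$, $c_i(x,a)/a(\Omega_i)\to\infty$ uniformly in $x$. For each $f$, the function $H_i(\cdot,f)$ is continuous.*

A hard bound on the jump rate is a special case of superlinearity. The continuity requirement is automatic if $\Omega_i$ is finite or if $c_i$ does not depend on $x$.

The Hamiltonian is convex in $f$, is unchanged when a constant is added to $f$, and vanishes at $f=0$. It is nonpositive at a maximum point of $f$ and nonnegative at a minimum point. Superlinearity bounds it above on bounded sets of $f$, and the inequality $H_i(x,f)\ge-H_i(x,-f)$ bounds it below. By convexity, it is Lipschitz in $f$ on bounded sets, uniformly in $x$.

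***Assumption 2 (waiting is free)*** *For each $x$, $c_i(x,0)=0$. In particular, $H_i\ge0$.*

A cost is called *impartial* if $f(x)\le f(y)$ implies $H_i(x,f)\ge H_i(y,f)$. Every cost that does not depend on the current action is impartial, and so is every cost on a two-point action space.

### 2.3 Formulation and existence

The value function solves the Hamilton–Jacobi–Bellman (HJB) equation

$$-\dot\Phi_i(t,x)=H_i(x,\Phi_i(t))-\delta_i\Phi_i(t,x)+U_i(x,\mu(t)).\tag{4}$$

If $a_t(x,\cdot)$ attains the supremum in (3) at $\Phi_i(t)$, the Fokker–Planck (FP) equation is

$$\langle\dot\mu_i,f\rangle=\iint\big(f(y)-f(x)\big)\,a_t(x,\mathrm dy)\,\mu_i(t,\mathrm dx).\tag{5}$$

The same control is available at $\Phi_i(t)+f$. Hence (5) implies that, for almost every $t$,

$$\langle\dot\mu_i,f\rangle\le\big\langle\mu_i,\,H_i(\cdot,\Phi_i+f)-H_i(\cdot,\Phi_i)\big\rangle\quad\text{for all }f\in C(\Omega_i).\tag{6}$$

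We work with (6), which also allows players to randomize among optimal controls. It is equivalent to (5) when the supremum is attained and $H_i$ is differentiable in $f$.

***Definition 1*** *An equilibrium path is a path $\mu$, locally Lipschitz in total variation, along which each type is of one of the following two kinds.*

- *A forward-looking type has a continuously differentiable path $\Phi_i$ in $C(\Omega_i)$ satisfying (4) and (6). If $T<\infty$, then $\Phi_i(T)=0$. If $T=\infty$, then $\Phi_i$ is bounded.*
- *A myopic type satisfies $\langle\dot\mu_i,U_i(\cdot,\mu)\rangle\ge0$ almost everywhere. For such a type we set $\Phi_i=0$.*

Myopic types include those following the replicator or best response dynamic. A *stationary state* is a time-independent equilibrium path with $T=\infty$.

***Proposition 1*** *If all types are forward-looking, an equilibrium path exists for every initial state and every $T\in(0,\infty]$.*

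### 2.4 Costs of generalized logit type

In [1], $\Omega=[0,1]$, and a player chooses $a(\mathrm dy)=\varphi(y)^q\,\mathrm dy$ with $\varphi$ a probability density. The cost is $\eta\int\varphi\ln\varphi\,\mathrm dy$ if $q=1$ and $\frac{\eta}{1-q}\big(1-\int\varphi^q\,\mathrm dy\big)$ otherwise. The utility in [1] carries a weight $w$. Dividing by it gives the form (2), so our $\eta$ is the ratio $\eta/w$ of that paper.

For $q<1$, set $r=1/(1-q)$. Hölder's inequality and the Gibbs variational formula give

$$H_\eta(x,f)=\begin{cases}\big\|(r\eta+f-f(x))_+\big\|_{L^r}-r\eta&(0<q<1,\ \eta\ge0),\\[2pt] \eta\ln\int_0^1e^{(f(y)-f(x))/\eta}\,\mathrm dy&(q=1,\ \eta>0),\\[2pt] \max f-f(x)&(q=1,\ \eta=0).\end{cases}\tag{7}$$

At $\eta=0$ we use the limiting costs. These vanish on $\{\varphi^q\,\mathrm dy:\int\varphi\le1\}$ if $q<1$, vanish on $\{a:a(\Omega)\le1\}$ if $q=1$, and are infinite elsewhere. The last case of (7) is the perfect foresight dynamic [12] and makes sense on any action space.

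All these costs are impartial, satisfy Assumption 1, and allow a total jump rate of at most one. They satisfy Assumption 2 when $\eta=0$.

***Remark 1*** For $q>1$, the cost in [1] equals $\frac\eta{q-1}(a(\Omega)-1)$. It grows only linearly, so that case is outside our results. So are the imitative costs of [2], which depend on the population.

The next observation shows that foresight does remove some classical cycles.

***Proposition 2*** *Consider one forward-looking type with $H(x,f)=\max f-f(x)$, $\operatorname{osc}U\le L$ and $T=\infty$. For every equilibrium path and every continuous $\xi:\Omega\to\Omega$,*

$$\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\big\langle\mu,\,U(\xi(\cdot),\mu)-U(\cdot,\mu)\big\rangle\,\mathrm dt\le\frac{\delta L}{1+\delta}.\tag{8}$$

For example, take rock–paper–scissors with $U(j,\mu)=b_1\mu(j-1)-b_2\mu(j+1)$, where $b_1,b_2>0$ and $j$ is read modulo 3. The best response dynamic cycles if $b_2>b_1$ [22]. With $\xi(j)=j+1$, the integrand in (8) equals $\frac32b_1\sum_j(\mu(j)-\frac13)^2$. Thus patient players stay close to the Nash equilibrium on average, for all $b_1$ and $b_2$. A counterexample valid for all discount rates requires a different mechanism.

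## 3. Nonconvergence for general costs and discount rates

### 3.1 Option value of adjustment

Define

$$K_i(t)=\big\langle\mu_i(t),H_i(\cdot,\Phi_i(t))\big\rangle,\qquad R(t)=\sum_{i\in\Xi}m_i\operatorname{osc}\Phi_i(t),\tag{9}$$

with $K_i=0$ for a myopic type. The quantity $K_i$ is the average value, per unit time, of being allowed to adjust. It plays the role of a kinetic energy. Below, $U_i$ abbreviates $U_i(\cdot,\mu(t))$.

***Proposition 3*** *Let $i$ be a forward-looking type on an equilibrium path.*

*(a) The function $K_i$ is locally Lipschitz, and almost everywhere*

$$\dot K_i+\langle\dot\mu_i,U_i\rangle=\delta_i\langle\dot\mu_i,\Phi_i\rangle\ge\delta_iK_i.\tag{10}$$

*Moreover,*

$$\operatorname{osc}\Phi_i(t)\le\delta_i^{-1}\sup_{\tau\ge t}\operatorname{osc}U_i(\cdot,\mu(\tau)).\tag{11}$$

*(b) If the cost is impartial, then for finite times $t_1<t_2$ and actions $x,y$,*

$$\int_{t_1}^{t_2}K_i\,\mathrm dt\le\int_{t_1}^{t_2}\operatorname{osc}U_i\,\mathrm dt+\operatorname{osc}\Phi_i(t_2),\tag{12}$$

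$$|\Phi_i(t,x)-\Phi_i(t,y)|\le\delta_i^{-1}\sup_\nu|U_i(x,\nu)-U_i(y,\nu)|.\tag{13}$$

In particular, $R$ is bounded, and $R(T)=0$ if $T<\infty$. Apart from the boundary term, (12) involves neither the cost nor the discount rate.

### 3.2 A four-player game

There are four roles $p=1,\dots,4$, each with the actions $\pm1$. Each role is filled by finitely many types of total mass one, and $s_p\in[-1,1]$ is the mean action in role $p$. A player in role $p$ who chooses $x$ receives $x\,g_p(s)$, where

$$\begin{aligned}g_1&=-s_2-1.01\,s_3,& g_2&=-s_1-0.99\,s_3,\\ g_3&=-1.01\,s_1-0.99\,s_2+0.03\,s_4,\qquad& g_4&=s_1-s_2-1.9.\end{aligned}\tag{14}$$

Each $g_p$ is affine and independent of $s_p$, so this is random matching in a four-player normal form game. Set

$$P(s)=-s_1s_2-1.01\,s_1s_3-0.99\,s_2s_3+0.03\,s_3s_4.\tag{15}$$

The open set $\{P>3/4\}$ contains the twelve pure profiles at which $s_1,s_2,s_3$ are not all equal.

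***Theorem 1*** *The game (14) has the unique Nash equilibrium*

$$s^*=\Big(-\frac3{202},\,-\frac1{66},\,\frac{50}{3333},\,-1\Big).$$

*Let each type be myopic, or forward-looking with any discount rate and any cost satisfying Assumptions 1 and 2. For every $T\in(0,\infty]$, every equilibrium path with $P(s(0))\ge3/4$ satisfies*

$$\int_{t_1}^{t_2}\|s(t)-s^*\|_\infty\,\mathrm dt\ge\frac{t_2-t_1}{25}-R(t_2)\tag{16}$$

*for all finite $0\le t_1<t_2\le T$. Consequently,*

$$\operatorname{Av}\big(\|s-s^*\|_\infty\big)\ge\frac1{25},$$

*and $\operatorname{Av}(G)$ is bounded below by a positive absolute constant.*

The mechanism is as follows. For fixed $s_4$, the first three roles play a slightly tilted minority game with potential $P$. The potential is close to its maximum on a closed path formed by six edges of the cube. The fourth role pushes the population along one of these edges, and so prevents it from resting anywhere on the path.

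By (10), the sum of $P$ and the option values of the first three roles can decrease only through motion of $s_4$. Away from the distinguished edge, $g_4<0$. While $g_4<0$, a type in the fourth role can reverse its direction at most once, however long this period lasts and whatever the type anticipates. The sum therefore stays high. By (12), it cannot be held mainly in option values while the utilities are nearly flat, as they are for the first three roles near $s^*$.

***Remark 2*** The theorem allows a path to pass through $s^*$, but not to settle there. Assumption 2 cannot simply be dropped: if the only available control were to redraw one's action from the Nash distribution, convergence would be forced.

### 3.3 Vanishing adjustment cost

Let all types in the game (14) be forward-looking. Suppose that switching away from $x$ at rate $\beta$ costs type $i$ the amount $\kappa_{i,x}(\beta/\lambda)$. Each $\kappa_{i,x}:[0,\infty)\to[0,\infty]$ is assumed to be convex, lower semicontinuous, superlinear, finite near zero, and zero exactly at zero. Frictions disappear as $\lambda\to\infty$. For example, the cost $\varepsilon\beta^\alpha$ with $\alpha>1$ corresponds to $\lambda=\varepsilon^{-1/\alpha}$.

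By the sum rule for subdifferentials, (6) says that the population moves with optimal switching rates $\beta_{i,x}$. The total expenditure per unit time is

$$C(t)=\sum_{i,x}m_i\,\mu_i(t,\{x\})\,\kappa_{i,x}(\beta_{i,x}/\lambda)=\sum_im_i\big(\langle\dot\mu_i,\Phi_i\rangle-K_i\big).\tag{17}$$

***Corollary 1*** *Fix the masses, the discount rates and the functions $\kappa_{i,x}$. There is $\gamma>0$ with the following property. Fix $T$, and for each $\lambda$ choose any equilibrium path with $P(s^\lambda(0))\ge3/4$. Then, for all finite $0\le t_1<t_2\le T$,*

$$\liminf_{\lambda\to\infty}\int_{t_1}^{t_2}\|s^\lambda-s^*\|_\infty\,\mathrm dt\ge\frac{t_2-t_1}{25},\qquad\liminf_{\lambda\to\infty}\int_{t_1}^{t_2}C^\lambda\,\mathrm dt\ge\gamma\,(t_2-t_1).$$

Without frictions, the population would play $s^*$ at almost every time and pay nothing. Neither feature is recovered in the limit, on any time interval.

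### 3.4 A game with continuous actions

Let all types have the action space $\Omega=[0,1]$, and let their masses sum to one. Set

$$\psi(x)=(\cos4\pi x,\sin4\pi x),\qquad z=\sum_im_i\langle\mu_i,\psi\rangle\in\mathbb R^2.$$

The length $|z|\le1$ measures how synchronized the population is. The circle is covered twice only for the sake of Corollary 2.

Fix a smooth function $\chi$ on $[0,1]$ with $\chi=0$ on $[0,1/4]$, $0\le\chi'<1$ and $\chi(1)>0$. An example is $\chi(v)=e^{-1/(v-1/4)}$ for $v>1/4$. All types have the utility

$$U(x,\mu)=\psi(x)\cdot F(z),\qquad F(z)=z+\chi(|z|^2)\,z^\perp,\tag{18}$$

where $z^\perp$ is $z$ rotated by a right angle. Players want to conform, and once conformity is strong they want to be slightly ahead.

Since $0\le\chi\le3/4$, we have

$$|z|\le|F(z)|\le\tfrac54|z|,\qquad\operatorname{osc}U\le\tfrac52|z|,\qquad G=|z|\Big(\sqrt{1+\chi(|z|^2)^2}-|z|\Big).\tag{19}$$

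The last bracket has a positive minimum on $|z|\le1$. Hence the Nash equilibria are exactly the states with $z=0$, and $G$ is comparable to $|z|$.

***Theorem 2*** *In the game (18), let each type be myopic, or forward-looking with any discount rate and any cost satisfying Assumptions 1 and 2. Consider any equilibrium path whose initial state is not a Nash equilibrium.*

*(a) If $T=\infty$, then $G(\mu(t))$ does not tend to zero.*

*(b) If the costs are impartial, then for every $T\in(0,\infty]$,*

$$\operatorname{Av}(|z|)\ge\tfrac16\min\big\{|z(0)|^2,\tfrac14\big\}.$$

## 4. Consequences for the generalized logit model

### 4.1 Absence of a turnpike

Consider one forward-looking type with the Hamiltonian (7). For $\eta>0$ waiting is not free, and Theorem 2 does not apply. Discounting nevertheless makes the obstruction stable under small noise and under small changes of the game.

Call a jointly continuous utility $V$ an *$\varepsilon$-perturbation* of (18) if $|V-U|\le\varepsilon$ everywhere and $V-U$ is $1$-Lipschitz in $x$.

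***Theorem 3*** *For every $q\in(0,1]$ and $\delta>0$, there is $\varepsilon>0$ such that the following hold for all $\eta\in[0,\varepsilon]$ and all $\varepsilon$-perturbations of (18).*

*(a) Every stationary state has $|z|\le1/100$.*

*(b) For every $T\in(0,\infty]$, every equilibrium path with $|z(0)|\ge1/2$ has $\operatorname{Av}(|z|)\ge1/50$.*

*Hence each such path has time-averaged total variation distance at least $1/100$ from the set of stationary states.*

For the utility (18) itself, the uniform distribution with $\Phi=0$ is a stationary state. Thus stationary states exist, but the paths in (b) do not spend most of their time arbitrarily close to them, however long the horizon is.

### 4.2 Survival of dominated actions

For $d>0$, let $V_d(x,\mu)=U(x,\mu)-d\,x$. Every action $x\in D=(1/2,1]$ is strictly dominated by $x-1/2$, which gives $d/2$ more in every population state.

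***Corollary 2*** *Let $0<q<1$, $\eta=0$ and $\delta>0$. There are $d_0,t_0,\gamma>0$ such that, for $0<d\le d_0$, every equilibrium path for $V_d$ with $|z(0)|\ge1/2$ satisfies $\mu(t,D)\ge\gamma$ at all times $t\ge t_0$ up to the horizon.*

These players optimize exactly and forecast correctly. For $q<1$, spreading effort over two nearly equivalent targets makes a player leave a bad action sooner. Since the population never settles, this reason to enter dominated actions never disappears.

## 5. Conclusion

Replacing an evolutionary dynamic by a discounted MFG can remove cycles, as it does in rock–paper–scissors. It does not give a general route to Nash equilibrium. In one small game with a unique equilibrium, convergence fails from an open set of initial states for every discount rate and every superlinear cost with free waiting, and the failure persists as frictions vanish.

The results have limitations. The statements that are uniform over costs and discount rates concern particular games, and stability under perturbation of the game is proved only for the costs (7) at a fixed discount rate. We do not know whether a uniform counterexample exists with two players, or on an open set of normal form games. Equilibria driven by a public random signal, costs that depend on the population, and costs of linear growth, including the case $q>1$ of [1], are not covered.

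## Appendix

The type index is omitted when only one type is involved. We repeatedly use the following envelope principle. If $f$ is a continuously differentiable path in $C(\Omega)$, then $\max_xf(t,x)$ is locally Lipschitz. Wherever it is differentiable, its derivative equals $\dot f(t,x)$ for every maximizer $x$.

***Proof of Proposition 1***

Let $\Phi$ and $\Phi'$ solve (4) with given time-dependent utilities $U$ and $U'$. At a maximum point of $\Phi-\Phi'$, (3) gives $H(x,\Phi)\le H(x,\Phi')$. Hence $M=\max(\Phi-\Phi')$ satisfies $\dot M\ge\delta M-\|U-U'\|_\infty$. By symmetry, for $t\le\tau$,

$$\|(\Phi-\Phi')(t)\|_\infty\le e^{-\delta(\tau-t)}\|(\Phi-\Phi')(\tau)\|_\infty+\int_t^\tau e^{-\delta(u-t)}\|U-U'\|_\infty\,\mathrm du.\tag{20}$$

Given a weakly continuous population path $\nu$, the Picard–Lindelöf theorem and (20) yield a unique solution $\Phi_i[\nu]$ with the required terminal behavior. For $T=\infty$, it is the limit of the finite-horizon solutions. It satisfies $\|\Phi_i[\nu]\|_\infty\le\sup|U_i|/\delta_i$ and depends continuously on $\nu$, locally uniformly in time.

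Let $\Lambda$ be a Lipschitz constant for each $H_i$ on the ball of radius $1+\sup|U_i|/\delta_i$. Let $\mathcal X$ be the set of population paths with the given initial state whose components are $\Lambda$-Lipschitz in total variation. It is convex, and it is compact for locally uniform weak convergence. Let $\Gamma(\nu)$ consist of those $\mu\in\mathcal X$ for which

$$\langle\mu_i(t_2)-\mu_i(t_1),f\rangle\le\int_{t_1}^{t_2}\big\langle\mu_i,H_i(\cdot,\Phi_i[\nu]+f)-H_i(\cdot,\Phi_i[\nu])\big\rangle\,\mathrm dt\tag{21}$$

for all $i$, $f$ and $t_1<t_2$. This is the integrated form of (6). The map $\Gamma$ has convex values and a closed graph.

To see that $\Gamma(\nu)$ is nonempty, consider the subdifferential of $H_i(x,\cdot)$ at $\Phi_i[\nu](t)$. It is a nonempty subset of the weakly compact, metrizable ball of measures of norm at most $\Lambda$, and its graph over $(t,x)$ is closed. It therefore has a Borel selection $\ell(t,x)$, by the Kuratowski–Ryll-Nardzewski theorem [23].

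Invariance of $H_i$ under constants gives $\langle\ell,1\rangle=0$. If $f\ge0$ and $f(x)=0$, then $H_i(x,\Phi-f)\le H_i(x,\Phi)$, so $\langle\ell,f\rangle\ge0$. Thus $\ell$ is the generator of a jump process with bounded rates, and the law of this process satisfies (21). The Kakutani–Fan–Glicksberg theorem [23] now gives a fixed point of $\Gamma$, which is an equilibrium path. □

***Proof of Proposition 2***

Let $W=\Phi\circ\xi-\Phi$. By (4), $\dot W=(1+\delta)W-(U\circ\xi-U)$. Since $W$ is bounded, $|W|\le L/(1+\delta)$. Taking $f=W$ in (6) gives

$$\langle\dot\mu,W\rangle\le\max(\Phi\circ\xi)-\max\Phi-\langle\mu,W\rangle\le-\langle\mu,W\rangle.$$

Hence $\frac{\mathrm d}{\mathrm dt}\langle\mu,W\rangle\le\delta\langle\mu,W\rangle-\langle\mu,U\circ\xi-U\rangle$. Averaging over time proves (8). □

***Proof of Proposition 3***

The paths $\mu$ and $H(\cdot,\Phi)$ are locally Lipschitz in total variation and in the uniform norm, respectively. Hence $K$ is locally Lipschitz. Fix a time at which $\dot K$ and $\dot\mu$ exist and (6) holds. Applying (6) with $f=\Phi(t+h)-\Phi(t)$ gives

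$$\begin{aligned}K(t+h)-K(t)&=\big\langle\mu(t+h)-\mu(t),H(\cdot,\Phi(t+h))\big\rangle+\big\langle\mu(t),H(\cdot,\Phi(t+h))-H(\cdot,\Phi(t))\big\rangle\\&\ge h\,\big\langle\dot\mu,H(\cdot,\Phi)+\dot\Phi\big\rangle+o(h).\end{aligned}$$

This holds for both signs of $h$. Therefore $\dot K=\langle\dot\mu,H(\cdot,\Phi)+\dot\Phi\rangle$, which equals $\langle\dot\mu,\delta\Phi-U\rangle$ by (4). Taking $f=-\Phi$ in (6) gives $\langle\dot\mu,\Phi\rangle\ge K$. This proves (10), and no terminal condition has been used.

Let $O=\operatorname{osc}\Phi$, and let $x^+$ and $x^-$ be a maximizer and a minimizer of $\Phi(t)$. Since $H(x^+,\Phi)\le0$, the envelope principle and (4) give

$$\dot O\ge\delta O+H(x^-,\Phi)-\operatorname{osc}U\quad\text{almost everywhere}.\tag{22}$$

We have $H(x^-,\Phi)\ge0$. Dropping this term, multiplying by $e^{-\delta t}$ and integrating up to the horizon proves (11).

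If the cost is impartial, then $H(x^-,\Phi)=\max_xH(x,\Phi)\ge K$. Integrating (22) and using $O\ge0$ proves (12).

Finally, let $W=\Phi(\cdot,x)-\Phi(\cdot,y)$, and let $b$ be the supremum in (13). Impartiality gives $\dot W\ge\delta W-b$ whenever $W\ge0$. If $W$ ever exceeded $b/\delta$, then $W-b/\delta$ would grow at least exponentially from that time on. This contradicts $W(T)=0$ or the boundedness of $W$. Exchanging $x$ and $y$ completes the proof of (13). □

***Proof of Theorem 1***

The proof uses three lemmas.

***Lemma 1*** *The only Nash equilibrium of (14) is $s^*$.*

***Proof of Lemma 1***

A state is a Nash equilibrium exactly when $s_p=\operatorname{sign}g_p$ for each $p$ with $g_p\ne0$. Let $s$ be such a state.

If $g_1>0$, we obtain in turn $s_1=1$, $s_2=-1$, $s_4=1$, $g_3=0.01$ and $s_3=1$. Then $g_1=-0.01$, a contradiction. If $g_1<0$, we obtain in turn $s_1=-1$, $s_2=1$, $s_4=-1$, $g_3=-0.01$ and $s_3=-1$. Then $g_1=0.01$, again a contradiction.

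Thus $g_1=0$. This forces $|s_3|<1$ and hence $g_3=0$, that is,

$$1.01\,s_1=-0.99\,s_2+0.03\,s_4.$$

If $s_2=1$, then $s_4=-1$ and $1.01\,s_1=-1.02$, which is impossible. If $s_2=-1$, then $s_1\ge0.96/1.01>0.9$, so $s_4=1$ and $1.01\,s_1=1.02$, which is also impossible. Thus $|s_2|<1$ and $g_2=0$.

It follows that $s_1=-0.99\,s_3$ and $s_2=-1.01\,s_3$. Hence $g_4<0$ and $s_4=-1$. The equation $g_3=0$ now gives $s_3=50/3333$, so $s=s^*$. Conversely, $g_1=g_2=g_3=0$ and $g_4<0$ at $s^*$. □

***Lemma 2*** *If $g_4(s(t))<0$ on an open time interval $J$, then $\int_J|\dot s_4|\,\mathrm dt\le4$.*

***Proof of Lemma 2***

Since $s_4$ is a convex combination of the mean actions of the types in role 4, it suffices to prove the bound for the mean action $\sigma\in[-1,1]$ of one such type. If the type is myopic, $\sigma$ is nonincreasing on $J$.

Suppose the type is forward-looking, and set $W=\Phi(\cdot,1)-\Phi(\cdot,-1)$. By (4),

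$$\dot W=\delta W+H(-1,\Phi)-H(1,\Phi)-2g_4.\tag{23}$$

At a zero of $W$, the function $\Phi(t)$ is constant, so both Hamiltonians vanish and $\dot W=-2g_4>0$. Hence $W$ has at most one zero in $J$.

By (10) and Assumption 2, $\frac12W\dot\sigma=\langle\dot\mu,\Phi\rangle\ge K\ge0$. Thus $J$ splits into at most two intervals, on each of which $\sigma$ is monotone. Its total variation is at most $4$. □

***Lemma 3*** *Let $E=P(s)+\sum m_iK_i$, where the sum is over the types in roles 1, 2 and 3. If $P(s(0))\ge3/4$, then $E(t)\ge0.63$ for all $t$.*

***Proof of Lemma 3***

We have $\partial P/\partial s_p=g_p$ for $p\le3$ and $\partial P/\partial s_4=0.03\,s_3$. The sum of $m_i\langle\dot\mu_i,U_i\rangle$ over the types in role $p$ equals $g_p\dot s_p$. For every type, $\dot K_i+\langle\dot\mu_i,U_i\rangle\ge0$, by (10) or by the definition of a myopic type. Therefore

$$\dot E\ge0.03\,s_3\dot s_4\ge-0.03\,|\dot s_4|.\tag{24}$$

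Next, $g_4(s)\ge0$ implies $P(s)\ge3/4$. Indeed, write $s_1=1-u$ and $s_2=-1+v$ with $u,v\ge0$ and $u+v\le0.1$. Then $-s_1s_2\ge0.9$ and $|g_3|\le|s_1+s_2|+0.05\le0.15$. Thus $P=-s_1s_2+s_3g_3\ge0.75$.

Given $t$, let $t'$ be the last time in $[0,t]$ at which $g_4\ge0$, and let $t'=0$ if there is none. In either case $E(t')\ge P(s(t'))\ge0.75$. On $(t',t)$ we have $g_4<0$. Lemma 2 and (24) give $E(t)\ge0.75-0.12=0.63$. □

To finish the proof of the theorem, set $S=|g_1|+|g_2|+|g_3|$. The identity $\sum_{p\le3}s_pg_p=2P-0.03\,s_3s_4$ gives

$$P\le\tfrac12S+0.015.\tag{25}$$

Every cost on two actions is impartial, and $\operatorname{osc}U_i=2|g_p|$ in role $p$. Integrating the bound of Lemma 3 and using (12) and (25), we obtain

$$0.615\,(t_2-t_1)\le\frac52\int_{t_1}^{t_2}S\,\mathrm dt+R(t_2).$$

Since $g_1,g_2,g_3$ vanish at $s^*$, (14) gives $S\le6.03\,\|s-s^*\|_\infty$. Now $\frac52\cdot6.03=15.075$ and $0.615/15.075>1/25$, which proves (16). The bound on the time average follows because $R$ is bounded and vanishes at a finite horizon.

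Finally, $G$ is a continuous function of $s$ that vanishes only at $s^*$. By compactness, $\|s-s^*\|_\infty\le1/50+C_0G$ for an absolute constant $C_0$. Hence $\operatorname{Av}(G)\ge1/(50C_0)$. □

***Proof of Corollary 1***

The Hamiltonian with parameter $\lambda$ is $H_i(x,\lambda f)$, where $H_i$ corresponds to $\lambda=1$. Therefore $\big(\mu(t/\lambda),\lambda\Phi(t/\lambda)\big)$ is an equilibrium path for the costs $\kappa_{i,x}$, the discount rates $\delta_i/\lambda$ and the horizon $\lambda T$. By (17), its expenditure at time $t$ is $C^\lambda(t/\lambda)$. We work with these rescaled paths.

Choose $\beta_0>0$ at which all $\kappa_{i,x}$ are finite. Then (22) gives $\dot O\ge\beta_0O-C_1$, with $C_1$ independent of $\lambda$. Exponential growth is excluded by the terminal condition or by boundedness, so $\operatorname{osc}\Phi_i\le M:=C_1/\beta_0$. In the original variables, $R\le4M/\lambda$. The first assertion now follows from (16).

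We claim that there is an integer $n$ such that, for $\lambda\ge n$, every rescaled path spends at least $1/n$ on every time interval of length $n$. Dividing $[\lambda t_1,\lambda t_2]$ into such intervals then proves the second assertion with $\gamma=n^{-2}$.

Suppose the claim is false. After time shifts, we obtain $\lambda_n\ge n$ and path segments on $[0,n]$ with $\int_0^nC\,\mathrm dt<1/n$. By Lemma 3, $E\ge0.63$ on these segments. The distributions and the differences $W_i=\Phi_i(\cdot,1)-\Phi_i(\cdot,-1)$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly on $[0,\infty)$.

For each small $\theta>0$, convexity gives $\beta\le\theta+\theta\,\kappa_{i,x}(\beta)/\kappa_{i,x}(\theta)$ for all $\beta\ge0$. The switching flow $\sum_x\mu_i(\{x\})\beta_{i,x}$ is thus at most $\theta$ plus a multiple of $C$, where the multiple depends on $\theta$ but not on $n$. This flow bounds both $|\dot\mu_i(\{1\})|$ and $K_i/M$. In the limit, therefore, every $\mu_i$ is constant and every $K_i$ vanishes.

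The limit state has $P\ge0.63$, whereas $P(s^*)\le0.015$ by (25). It is thus not a Nash equilibrium, and some type $i$, in some role $p$, puts mass on a strictly inferior action. Suppose that $g_p>0$ and $\mu_i(\{-1\})>0$; the other case is symmetric. Since $K_i=0$ and $H_i\ge0$, the Hamiltonian at $-1$ vanishes. The limit of (23), written for role $p$, gives $\dot W_i\le-2g_p<0$ on $[0,\infty)$. This contradicts $|W_i|\le M$. □

***Proof of Theorem 2***

Set

$$E=\tfrac12|z|^2+\sum_im_iK_i.\tag{26}$$

If $E<1/8$, then $|z|<1/2$ because $K_i\ge0$. In this case $F(z)=z$, and so $z\cdot\dot z=\sum_im_i\langle\dot\mu_i,U\rangle$. By (10) and the definition of a myopic type, $\dot E\ge0$ almost everywhere on $\{E<1/8\}$. Consequently,

$$E(t)\ge\min\{E(t'),1/8\}\quad\text{for }t'\le t.\tag{27}$$

In particular, $E(t)\ge e_0:=\frac12\min\{|z(0)|^2,1/4\}>0$.

(a) Suppose $G\to0$. By (19), $z\to0$ and $\operatorname{osc}U\to0$. By (11), $\operatorname{osc}\Phi_i\to0$, and hence $K_i\to0$. Thus $E\to0$, a contradiction.

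(b) By (12), (19) and $|z|^2\le|z|$,

$$e_0\tau\le\int_0^\tau E\,\mathrm dt\le\Big(\frac12+\frac52\Big)\int_0^\tau|z|\,\mathrm dt+R(\tau).$$

Hence $\operatorname{Av}(|z|)\ge e_0/3$. □

***Proof of Theorem 3***

Fix $q$ and $\delta$. Say that an equilibrium path has *level* $\varepsilon\le1$ if $\eta\le\varepsilon$ and its utility is an $\varepsilon$-perturbation of (18). By (13) and (20), the value functions of all such paths lie in one compact subset of $C(\Omega)$.

Since jump rates are at most one, each $H_\eta$ is $2$-Lipschitz in $f$, and (6) gives $\|\dot\mu\|\le2$. By (7), $H_\eta(\cdot,f)\to H_0(\cdot,f)$ uniformly as $\eta\to0$, for each $f$. The convergence is therefore uniform over $f$ in compact sets. Since $H_0\ge0$, paths of level $\varepsilon$ satisfy $K\ge-\omega(\varepsilon)$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

Take paths of levels $\varepsilon_n\to0$ and times $t_n\to\infty$ within their horizons, and shift $t_n$ to the origin. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $(-\infty,0]$, weakly in $\mu$ and uniformly in $\Phi$. The functions $z$ and $K$ converge as well. Passing to the limit in the integrated forms of (4) and (6) shows that the limit solves these equations with $\eta=0$ and the utility (18).

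We call such a solution a *limit path*. It satisfies (10) and (27), whose proofs use no terminal condition.

***Lemma 4*** *No limit path has both $K(t)=0$ and $z(t)\ne0$ for all $t\le0$.*

***Proof of Lemma 4***

Suppose there is one, and let $A_t$ be the support of $\mu(t)$. By (7), $H_0(x,f)=0$ exactly when $x$ maximizes $f$. Since $K=0$, every point of $A_t$ maximizes $\Phi(t)$.

For $f\ge0$, we have $H_0(x,\Phi-f)\le H_0(x,\Phi)+f(x)$. Thus (6) gives $\langle\dot\mu,f\rangle\ge-\langle\mu,f\rangle$. Hence $e^t\mu(t)$ is nondecreasing, and so are the sets $A_t$.

Let $t<0$ and $x,y\in A_t$. Both points maximize $\Phi$ throughout $[t,0]$. Subtracting their HJB equations gives

$$\big(\psi(x)-\psi(y)\big)\cdot F(z(t))=0.\tag{28}$$

Since $F(z(t))\ne0$, the set $\psi(A_t)$ lies on a line, and so it has one or two points. These sets are nested, so they are constant on some half-line $(-\infty,t_*]$.

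We show that $z$ is constant on this half-line. This is clear if the set has one point. If it has two, let $e$ be a unit vector along the chord joining them. Then $z=ue+he^\perp$ with $h$ fixed, and (28) becomes

$$u-h\,\chi(u^2+h^2)=0.$$

The derivative of the left-hand side in $u$ is $1-2uh\chi'$. It is positive because $|2uh|\le|z|^2\le1$ and $0\le\chi'<1$. Hence $u$ is uniquely determined.

Thus $U$ and the gap $G>0$ are constant in time on $(-\infty,t_*]$. Choose $x$ in the intersection of the nested nonempty compact sets $A_t$, and let $x^\circ$ maximize $U$. By (28), $U(x)=\langle\mu,U\rangle$, so $U(x^\circ)-U(x)=G$. The function $W=\Phi(\cdot,x)-\Phi(\cdot,x^\circ)$ is nonnegative, and (4) gives

$$\dot W=\delta W+H_0(x^\circ,\Phi)+G\ge G.$$

A nonnegative function cannot satisfy this inequality on $(-\infty,t_*]$. □

(a) If the assertion fails for every $\varepsilon$, there are stationary states of levels $\varepsilon_n\to0$ with $|z|>1/100$. For a stationary state, (10) gives $K\le0$. A resulting limit path has $K=0$ and $|z|\ge1/100$, contrary to Lemma 4.

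(b) Let $E$ be as in (26). We claim that, for all small $\varepsilon$, paths of level $\varepsilon$ with $|z(0)|\ge1/2$ satisfy

$$E(t)>1/16\quad\text{for all }t.\tag{29}$$

Otherwise, take violating paths of levels $\varepsilon_n\to0$. For large $n$ they start with $E(0)\ge1/8-\omega(\varepsilon_n)>1/10$. Let $t_n$ be the first time at which $E=1/16$.

Whenever $E\le1/10$, we have $|z|<1/2$ for large $n$. Then (10) gives

$$\dot E\ge\delta K+\langle\dot\mu,U-V\rangle\ge-\delta\,\omega(\varepsilon_n)-2\varepsilon_n.$$

The time needed to fall from $1/10$ to $1/16$ therefore diverges, so $t_n\to\infty$.

The corresponding limit path has $E\ge1/16$ on $(-\infty,0]$ and $E(0)=1/16$. By (27), $E\equiv1/16$. Then $|z|<1/2$, and (10) gives $0=\dot E\ge\delta K\ge0$. Hence $K\equiv0$ and $|z|^2\equiv1/8$. This contradicts Lemma 4 and proves (29).

Since $\operatorname{osc}V\le\frac52|z|+2\varepsilon$, (12) and (29) give

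$$\Big(\frac1{16}-2\varepsilon\Big)\tau\le3\int_0^\tau|z|\,\mathrm dt+R(\tau).$$

For $\varepsilon\le1/800$, this proves (b). The final assertion follows from (a), (b) and $|z(\mu)-z(\nu)|\le\|\mu-\nu\|$. □

***Proof of Corollary 2***

Let $\varepsilon$ be as in the proof of Theorem 3. For $d\le\varepsilon$, the paths in question have level $d$ and satisfy (29). They have $K\ge0$ because $\eta=0$. There is an integer $n$ such that, for $d\le\min\{\varepsilon,1/n\}$,

$$\int_{t-n}^tK\,\mathrm d\tau\ge\frac1n\quad\text{for all }t\ge n\text{ up to the horizon}.\tag{30}$$

Indeed, otherwise we would obtain a limit path with $K\equiv0$ and, by (29), $|z|^2\ge1/8$. This is excluded by Lemma 4.

Write $N(x)=H_0(x,\Phi)=\|(\Phi-\Phi(x))_+\|_{L^r}$. For continuous $f\ge0$ and $h>0$,

$$H_0(x,\Phi-hf)\le\|(\Phi-\Phi(x)-hf)_+\|_{L^r}+hf(x).$$

Apply (6) to $-hf$, divide by $h$, and let $h\downarrow0$. Fatou's lemma gives

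$$\langle\dot\mu,f\rangle+\langle\mu,f\rangle\ge\int_{\{N>0\}}N(x)^{1-r}\int_0^1f(y)\,\big(\Phi(y)-\Phi(x)\big)_+^{r-1}\,\mathrm dy\,\mu(\mathrm dx).\tag{31}$$

We estimate the right-hand side for $f=\mathbf 1_D$. Let $N_D(x)=\|\mathbf 1_D(\Phi-\Phi(x))_+\|_{L^r}$, and let $M$ bound $\operatorname{osc}\Phi$ for all paths of level one. By (13), $|\Phi(y)-\Phi(y-1/2)|\le d/(2\delta)$ on $D$. Hence $N\le2N_D+d/(2\delta)$.

Where $N\ge d/\delta$, we thus have $N_D\ge N/4$, and

$$N^{1-r}\int_D\big(\Phi(y)-\Phi(x)\big)_+^{r-1}\,\mathrm dy\ge\frac{N^{1-r}N_D^r}{M}\ge\frac{N}{4^rM}.$$

For $f=\mathbf 1_D$, the right-hand side of (31) is therefore nonnegative and at least $(K-d/\delta)/(4^rM)$.

Multiply (31) at time $\tau$ by $e^{\tau-t}$, integrate over $[t-n,t]$, and let $f$ increase to $\mathbf 1_D$. By monotone convergence and (30),

$$\mu(t,D)\ge\frac{e^{-n}}{4^rM}\Big(\frac1n-\frac{nd}\delta\Big).$$

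The corollary follows with $t_0=n$, $d_0=\min\{\varepsilon,1/n,\delta/(2n^2)\}$ and $\gamma=e^{-n}/(2n\,4^rM)$. □
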